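# Distribution-Free Tolerance Intervals in Linear Regression and the Price of Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilks' tolerance intervals are valid for every distribution, but they make no allowance for covariates. We determine, up to a logarithmic factor, what it costs to keep that guarantee at a given covariate value in a linear model with $d$ unknown slopes and independent, identically distributed errors. We construct a randomized two-sided interval that is valid in finite samples for every design and every error distribution.

We study its length for Gaussian covariates, $d\le n^{1-\epsilon}$, a covariate value of norm $O(\sqrt d)$, and a regular unimodal error density. It exceeds the shortest population interval by $O_P\{n^{-1/2}+(d/n)^{4/5}\}$. For confidence levels above $2/3$ and $d\to\infty$, no distribution-free interval can improve this rate uniformly in the slopes by more than a factor of order $(\log d)^{2/5}$. When $d=o(n^{3/8})$, the length has the same limit law as that of the best-placed Wilks interval computed from the unobserved errors, and the exponent $3/8$ cannot be raised. By contrast, an interval that must cover two conditional quantiles pays at least order $(d/n)^{1/2}$ at a typical covariate value.

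## 1 Introduction

A tolerance interval should contain a proportion $P$ of a population with confidence $1-\alpha$. For a single sample, Wilks (1941) showed that two order statistics achieve this whatever the distribution. In practice the population of interest often depends on covariates, such as the operating conditions of a process. The classical regression intervals of Wallis (1951) allow for covariates, but their guarantee rests on normal errors.

Methods that drop normality usually weaken the guarantee. Residual and bootstrap intervals are justified asymptotically (Carroll and Ruppert, 1991; Zhang and Politis, 2023), and residuals become biased substitutes for errors as the dimension grows (Mammen, 1996). Conformal and leave-one-out intervals control content averaged over the covariates (Vovk, 2012; Steinberger and Leeb, 2023). Without structural assumptions, informative guarantees at a given covariate value are impossible (Lei and Wasserman, 2014). In linear models, exact inference is available for conditional quantiles (Chernozhukov, Hansen and Jansson, 2009).

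Pourmohamad, Richardson and Sansó (2026) treat tolerance intervals as a problem of quantile inference and address it with a calibrated Gibbs posterior. They distinguish intervals that must cover two specified quantiles from intervals that need only contain enough mass, and they propose regression as a direction for further work. De Leon, Prado and Sansó (2026), who calibrate short intervals for a single sample, also leave regression open. Without covariates, the two coverage definitions both lead to excess lengths of order $n^{-1/2}$.

In this paper we show that with many covariates they lead to different rates. Under the conditions of Section 2.2, at a covariate value of norm comparable to $\sqrt d$, the excess lengths compare as follows.

| Requirement | Excess length |
|---|---|
| Content, errors known to be normal (Wallis, 1951) | $n^{-1/2}+d/n$ |
| Content, distribution-free (Theorems 1–3) | $n^{-1/2}+(d/n)^{4/5}$, optimal up to $(\log d)^{2/5}$ |
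| Two quantiles, even with known error law (Proposition 1) | at least $(d/n)^{1/2}$ |

The middle rate is attained by moving the interval at random. A content requirement leaves the position of the interval free, and a random position avoids the few places where the unknown slopes could conceal an irregularity of the error distribution. We also prove that once $d\ge n^{3/8}$, an equivariant interval attaining this rate must have an endpoint that is much noisier than the fitted regression value.

Section 2 states the model and the benchmark. Section 3 constructs the interval. Section 4 gives the upper and lower bounds on its length, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Tolerance Intervals in the Linear Model

We observe
$$Y_i=\theta^\top Z_i+e_i,\qquad i=1,\dots,n,$$
where $\theta\in\mathbb R^d$ is unknown. The errors are i.i.d. with unknown distribution $F$ and are independent of the covariates. The intercept is absorbed in $F$. For an interval $J$, write $F(J)$ for its probability and $|J|$ for its length.

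### 2.1 Content-Defined and Quantile-Defined Intervals

Fix a covariate value $z_0$. A random interval $I$ is a *content-defined* tolerance interval at $z_0$ if
$$\Pr\{F(I-\theta^\top z_0)\ge P\}\ge 1-\alpha. \tag{1}$$
The probability includes any auxiliary randomization. The interval is *distribution-free* if (1) holds for all $\theta$ and $F$. It is *equivariant* if adding $b^\top Z_i$ to each $Y_i$ shifts $I$ by $b^\top z_0$.

Let $Q_\tau$ be the $\tau$-quantile of $F$, and fix levels with $\tau_U-\tau_L=P$. A *quantile-defined* interval satisfies the stronger requirement
$$\Pr\{I\supset\theta^\top z_0+[Q_{\tau_L},Q_{\tau_U}]\}\ge1-\alpha. \tag{2}$$

### 2.2 Conditions and the Oracle Benchmark

Validity will need no further assumptions. We evaluate length as $n\to\infty$, with $P,\alpha\in(0,1)$ fixed, under two conditions.

**(A)** The $Z_i$ are i.i.d. $N(0,I_d)$, with $1\le d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. The point $z_0$ is nonrandom, and $\|z_0\|^2=O(d)$.

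**(B)** The errors have finite variance and a fixed, positive, continuously differentiable density $f$. The derivative $f'$ is bounded, positive to the left of a mode, and negative to its right. For some constant $C_f$,
$$\int\frac{\{f(y-u)-f(y)\}^2}{f(y)}\,dy\le C_fu^2\qquad(|u|\le1).$$

We call such densities *regular*. Examples are the normal, logistic and skew-normal densities, and Student densities with more than two degrees of freedom.

Under (B), the shortest interval of content $P$ is a level set $J_0=[q_L,q_U]=\{f\ge\lambda\}$. Let $\ell_P=|J_0|$ and $u_0=F(q_L)$. The *excess length* of $I$ is $|I|-\ell_P$.

An oracle who knows $\theta$ and $u_0$ can form Wilks' interval from the true errors, starting at rank $\lceil nu_0\rceil$. That interval satisfies
$$\frac{\lambda\sqrt n\,(|I|-\ell_P)}{\sqrt{P(1-P)}}\ \Rightarrow\ N(z_{1-\alpha},1), \tag{3}$$
where $z_{1-\alpha}$ is the standard normal quantile. This is our benchmark.

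### 2.3 The Cost of Quantile Inference

A standard two-point argument shows that quantile-defined intervals miss this benchmark whenever $\|z_0\|\to\infty$ and $\alpha<1/3$.

**Proposition 1 (Excess length of quantile-defined intervals).** *Assume (A) and (B). If $I$ satisfies (2) for every $\theta$ at the single density $f$, then for some $c=c(f,\alpha)>0$ and every $\theta$,*
$$\Pr\{|I|\ge\ell_P+c\|z_0\|/\sqrt n\}\ge1-3\alpha.$$

*Proof.* See Section S4.

Content-defined intervals escape this bound because $f(q_L)=f(q_U)$. Shifting $J_0$ by $x$ loses only $O(x^2)$ of its content. The difficulty is to exploit this fact while remaining valid for distributions that have no density at all.

## 3 Construction of the Interval

For $n\ge3$, set
$$\omega=(d/n)^{2/5},\qquad \gamma=\min\big\{\alpha/4,\ \max(n^{1/4}\omega,\ 1/\log n)\big\}.$$
Here $\omega$ is the size of the random shift, and $\gamma$ is a small share of the error probability.

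### 3.1 A Confidence Set for the Slopes

Let $\tilde Z$ be the $n\times d$ matrix of centered covariates. Let $\hat\theta$ and RSS be the slope estimate and residual sum of squares from least squares with an intercept. If $\tilde Z$ is rank deficient or $d/\gamma\ge n-1$, report $I=\mathbb R$. Otherwise put
$$s^2=\frac{\mathrm{RSS}}{n-1-d/\gamma},\qquad v_0=z_0^\top(\tilde Z^\top\tilde Z)^{-1}z_0,$$
$$\mathcal B=\Big\{b:\ \|\tilde Z(b-\hat\theta)\|^2\le \frac{ds^2}{\gamma},\quad \{z_0^\top(b-\hat\theta)\}^2\le \frac{v_0s^2}{\gamma}\Big\}.$$
Following Berger and Boos (1994), we will protect against every slope vector in $\mathcal B$.

### 3.2 Calibration of the Residual Count

Use the first $n_0=\lfloor n/\log n\rfloor$ observations as a pilot sample and the remaining $m=n-n_0$ as the main sample. Estimate the slopes by least squares on the pilot alone, and subtract the fitted slope terms from the pilot responses. Find the shortest closed interval containing at least a fraction $P$ of these residuals. Let $\hat u$ be the fraction lying strictly to its left. Any nonuniqueness is resolved by a fixed rule.

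For an integer $k\ge1$, define the set of ranks
$$\mathcal R_k=\{j:\ 1\le j\le m-k,\ \ |j/m-\hat u|\le1/\log n\}.$$
Let $V_{(1)}<\dots<V_{(m)}$ be uniform order statistics. With $\hat u$ held fixed, choose the smallest $k$ such that
$$\Pr\{V_{(j+k)}-V_{(j)}\ge P\ \text{ for all }j\in\mathcal R_k\}\ge1-\alpha+3\gamma. \tag{4}$$
If $\mathcal R_k$ is empty, report $I=\mathbb R$. Data-dependent positions and their calibration have been studied for a single sample by Di Bucchianico, Einmahl and Mushkudiani (2001), Frey (2010), and De Leon et al. (2026).

Let $e_{(j)}(b)$ be the ordered values of $Y_i-b^\top Z_i$ in the main sample. An interval $J$ is *certified for $b$* if
$$J-b^\top z_0\supset[e_{(j)}(b),\,e_{(j+k)}(b)]\quad\text{for some }j\in\mathcal R_k.$$

### 3.3 Randomizing the Position

Call a pair $(a,\ell)$ *feasible* if, for each $b\in\mathcal B$, the interval $[a+x,\,a+x+\ell]$ is certified for $b$ for at least a fraction $1-\gamma$ of the shifts $x\in[-\omega,\omega]$. The exceptional shifts may depend on $b$. This freedom is what keeps the interval short.

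Let $(\hat a,\hat\ell)$ be the feasible pair with the smallest $\ell$, breaking ties by the smallest $a$. Draw $\xi$ uniformly from $[-\omega,\omega]$, independently of the data, and report
$$\hat I=[\hat a+\xi,\ \hat a+\xi+\hat\ell].$$

**Theorem 1 (Finite-sample validity).** *For every $n\ge3$, $d\ge1$, design, $z_0$, $\theta$ and error distribution $F$, the interval $\hat I$ satisfies (1) conditionally on the covariates.*

*Proof.* See Section S1.

The errors may be discrete, multimodal, or without moments.

## 4 Optimal Length

### 4.1 The Upper Bound

**Theorem 2 (Length of the randomized interval).** *Under (A) and (B),*
$$(|\hat I|-\ell_P)_+=O_P\{n^{-1/2}+(d/n)^{4/5}\}.$$
*If also $d=o(n^{3/8})$, then $\hat I$ has the oracle limit (3).*

*Proof.* See Section S2.

The exponent balances two costs. A shift of size $\omega$ loses content of order $\omega^2$. In return, the residual distribution functions for different $b\in\mathcal B$ need to agree only on average over a window of width $\omega$. Their average disagreement is of order $(d/n)/\sqrt\omega$, apart from terms smaller than $n^{-1/2}$.

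A similar balance appears in the analysis of smoothed quantile regression by He, Pan, Tan and Zhou (2023), where $d^{8/3}/n\to0$ suffices for asymptotic normality under a smooth density. Here validity uses no smoothness, and the balance limits every procedure, as we show next.

### 4.2 The Lower Bound

Let $\pi$ be the uniform distribution on the sphere of radius $r_0=\{d/(64C_fn)\}^{1/2}$ in a $(d-1)$-dimensional subspace orthogonal to $z_0$. Fix any $\theta_0$. Write $\Pr^*$ for probability when the errors have density $f$ and $\theta-\theta_0$ is drawn from $\pi$.

**Theorem 3 (Lower bound for all distribution-free intervals).** *Assume (A), (B), $\alpha<1/3$ and $d\to\infty$. Let $I=[L,U]$ be any interval, possibly randomized, that satisfies (1) under the Gaussian design for every $\theta$ and every positive continuous error density. There is a constant $c=c(f,P,\alpha)>0$ with the following properties.*

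*(a) The excess length satisfies*
$$\Pr{}^*\Big\{|I|>\ell_P+c\,\Big(n^{-1/2}+\frac{(d/n)^{4/5}}{(\log d)^{2/5}}\Big)\Big\}\ge1-3\alpha-o(1).$$

*(b) For any nonrandom sequences $y_n$ and $w$ with $(d/n)^{1/2}\le w\le(d/n)^{1/4}$,*
$$\Pr{}^*\Big\{|U-\theta^\top z_0-y_n|\le w\ \text{ and }\ |I|\le\ell_P+\frac{c\,d}{n\sqrt{w\log d}}\Big\}\le3\alpha+o(1).$$

*Each bound therefore holds at some $\theta$ within $r_0$ of $\theta_0$. For an equivariant interval, it holds at every $\theta$.*

*Proof.* See Sections S3 and S4.

The cost in (a) is paid at $f$ itself, for example at exactly normal errors. If $d/(n^{3/8}\sqrt{\log n})\to\infty$, no distribution-free interval has excess length $O_P(n^{-1/2})$ uniformly in $\theta$. Together with Theorem 2, this identifies $3/8$ as the critical exponent.

Part (b) explains the random shift. Suppose $d\ge n^{3/8}$ and an equivariant distribution-free interval has excess length $O_P\{(d/n)^{4/5}\}$. Then its upper endpoint cannot lie within $o_P\{(d/n)^{2/5}/\log d\}$ of any nonrandom point. The endpoint must fluctuate far more than the least-squares estimate of $\theta^\top z_0$, whose error is $O_P\{(d/n)^{1/2}\}$.

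## 5 Discussion

With many covariates, constructing a two-sided tolerance interval is an easier problem than covering two quantiles. Under (A) and (B), a distribution-free interval can adjust for $o(n^{3/8})$ covariates with no first-order loss in excess length. Over the same range, the conditional quantiles at a typical covariate value cannot be estimated at the root-$n$ rate once $d\to\infty$.

The lower bounds apply to regression versions of calibrated Gibbs intervals, whatever the loss and learning rate. An interval that meets the quantile criterion falls under Proposition 1. An interval that meets the content criterion for all error densities falls under Theorem 3. If it is equivariant and its endpoints track the conditional quantiles at the usual rate, it cannot match Theorem 2 for $d\ge n^{3/8}$.

Several limitations remain. The bounds differ by a factor $(\log d)^{2/5}$. The guarantee is for one covariate value at a time and requires a correct linear model with i.i.d. errors. The construction is designed to establish the rate, and it will be conservative in small samples. Finally, checking feasibility is a nonconvex problem over $\mathcal B$, and we do not know whether the rate can be attained in polynomial time.

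## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, 89, 1012–1016.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. 53rd ACM Symposium on Theory of Computing*.

Carroll, R. J. and Ruppert, D. (1991). Prediction and tolerance intervals with transformation and/or weighting. *Technometrics*, 33, 197–210.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics*, 152, 93–103.

De Leon, A., Prado, R. and Sansó, B. (2026). Mean-tilted intervals: Short tolerance intervals. arXiv:2607.26098.

Di Bucchianico, A., Einmahl, J. H. J. and Mushkudiani, N. A. (2001). Smallest nonparametric tolerance regions. *Ann. Statist.*, 29, 1320–1343.

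Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Frey, J. (2010). Data-driven nonparametric tolerance sets. *J. Nonparametr. Stat.*, 22, 169–180.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics*, 232, 367–388.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B*, 76, 71–96.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24, 307–335.

Pourmohamad, T., Richardson, R. and Sansó, B. (2026). Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924.

Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.*, 51, 290–311.

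Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning*, 475–490.

Wallis, W. A. (1951). Tolerance intervals for linear regression. *Proc. Second Berkeley Symposium*, 43–51.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12, 91–96.

Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *J. Multivariate Anal.*, 6, 473–499.

Zhang, Y. and Politis, D. N. (2023). Bootstrap prediction intervals with asymptotic conditional validity and unconditional guarantees. *Information and Inference*, 12, 157–209.

# Supplementary Material

Write $\rho=\sqrt{d/n}$, so that $\omega=\rho^{4/5}$. Under (A), $\rho\le n^{-\epsilon/2}$, so any positive power of $\rho$ times any power of $\log n$ tends to zero. Also $\gamma\ge1/\log n$ for large $n$. Constants $C$ may change from line to line.

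## S1 Finite-Sample Validity

The pair $(\hat a,\hat\ell)$ is well defined. For each $b$, the certified shifts form a finite union of intervals whose total length is continuous in $(a,\ell)$. Hence the feasible set is closed. It is nonempty because $\mathcal B$ is bounded, and $a$ is bounded on it whenever $\ell$ is. Given $k$ and $\mathcal R_k$, the construction is semialgebraic in the data and therefore measurable.

**Proof of Theorem 1.** Condition on the covariates. The output $\mathbb R$ never fails, so consider the remaining cases.

Let $s_e^2$ be the sample variance of the $n$ errors, and let $H$ be the projection onto the columns of $\tilde Z$. Given their unordered values, the errors are uniformly permuted. Their conditional mean is a multiple of $\mathbf 1$, and their conditional covariance is $s_e^2(I_n-\mathbf 1\mathbf 1^\top/n)$. Since $\tilde Z(\hat\theta-\theta)=He$, the quantities
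$$\|He\|^2\qquad\text{and}\qquad\{z_0^\top(\hat\theta-\theta)\}^2$$
have conditional means $ds_e^2$ and $v_0s_e^2$.

By Markov's inequality, with probability at least $1-2\gamma$ neither exceeds its mean divided by $\gamma$. On that event, the identity $(n-1)s_e^2=\mathrm{RSS}+\|He\|^2$ gives $s_e^2\le s^2$. Thus
$$\Pr(\theta\in\mathcal B)\ge1-2\gamma. \tag{S1}$$

Next condition on the pilot sample, which fixes $k$ and $\mathcal R_k$. Represent the main-sample errors as $Q_{V_i}$ with independent uniform $V_i$. For every distribution, $F([Q_u,Q_v])\ge v-u$ when $u\le v$. By (4), with probability at least $1-\alpha+3\gamma$, every interval certified for $\theta$ has content at least $P$.

Finally, given any data with $\theta\in\mathcal B$, feasibility implies that $\hat I$ is certified for $\theta$ with probability at least $1-\gamma$. The total failure probability is at most $2\gamma+(\alpha-3\gamma)+\gamma=\alpha$. $\square$

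## S2 Length of the Interval

### S2.1 Preliminaries

For a bounded interval $J=[L,U]$, put $\Delta(J)=\max(|L-q_L|,|U-q_U|)$. Under (B), there is $c_1>0$ such that
$$F(J)\le P+\lambda(|J|-\ell_P)-c_1\min\{1,\Delta(J)^2\}, \tag{S2}$$
$$F(J)\ge P+\lambda(|J|-\ell_P)-C\Delta(J)^2. \tag{S3}$$
The second bound is Taylor's theorem. For the first, use the identity
$$F(J)=P+\lambda(|J|-\ell_P)-\int_{J\triangle J_0}|f-\lambda|.$$
If $J$ meets $J_0$, the symmetric difference contains the open segments between corresponding endpoints, and $f'$ is nonzero at $q_L$ and $q_U$. If $J$ misses $J_0$, the symmetric difference contains $J_0$. Either way, (S2) follows.

For the main sample, define
$$F_\delta(y)=\frac1m\sum_i\mathbf 1\{e_i-\delta^\top Z_i\le y\},\qquad G_\delta=F_\delta-EF_\delta.$$
A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/m}$ (Vershynin, 2018, Theorem 8.3.23). Applying this to half-spaces, and using Taylor's theorem with $EZ_i=0$, gives
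$$\sup_{\delta,y}|G_\delta(y)|=O_P(\sqrt{d/m}),\qquad \sup_y|EF_\delta(y)-F(y)|\le C\|\delta\|^2. \tag{S4}$$
The next lemma gives a much smaller bound for the change in $G_\delta$ averaged over $y$.

**Lemma S1.** *For an interval $T$ of length $w$ and any $r>0$,*
$$E\sup_{\|\delta\|\le r}\int_T|G_\delta-G_0|\le C\Big(w\sqrt{\frac rm}+r\sqrt{\frac{wd}m}+\frac{rd}m\Big).$$

*Proof.* Write $\|\cdot\|_T$ for the $L^1(T)$ norm and $\bar f=\sup f$. Fix $\delta,\delta'$ with $\|\delta-\delta'\|\le\eta$, and put
$$X_i(y)=\mathbf 1\{e_i\le y+\delta^\top Z_i\}-\mathbf 1\{e_i\le y+\delta'^\top Z_i\},\qquad S=\Big\|\sum_i(X_i-EX_i)\Big\|_T.$$
Then $S=m\|G_\delta-G_{\delta'}\|_T$. Since $EX_i(y)^2\le\bar f\eta$, we have $ES\le w\sqrt{m\bar f\eta}$.

Let $N_i=|(\delta-\delta')^\top Z_i|$. Then $\|X_i\|_T\le N_i$ and $E(\|X_i\|_T\mid Z_i)\le\bar fwN_i$. For integers $p\ge2$, it follows that
$$E\|X_i\|_T^p\le\bar fw\,EN_i^p\le\bar fw\,p!\,\eta^p.$$

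As in Yurinskii (1976), write $S-ES$ as a sum of Doob martingale differences. Replacing $X_i$ by an independent copy $X_i'$ changes $S$ by at most $\|X_i\|_T+\|X_i'\|_T$. So the $i$th difference is bounded in absolute value by $\|X_i\|_T+E\|X_i\|_T$, which is independent of the past. Expanding the exponential yields
$$Ee^{t(S-ES)}\le\exp(8m\bar fw\,t^2\eta^2),\qquad 0\le t\le1/(4\eta).$$
The maximum of $K\ge2$ such variables $S$ therefore has expectation at most
$$C\big(w\sqrt{m\eta}+\eta\sqrt{mw\log K}+\eta\log K\big). \tag{S5}$$

Take nets of the ball of radius $r$ with mesh $r2^{-j}$ and size at most $(3\cdot2^j)^d$, starting from $\{0\}$ at $j=0$. The map $\delta\mapsto G_\delta$ is continuous in $L^1(T)$, so $G_\delta-G_0$ is the sum of its increments along successive nearest net points. At level $j$, apply (S5) with $\eta=3r2^{-j}$ and $\log K\le Cdj$. Summing over $j\ge1$ and dividing by $m$ proves the lemma. $\square$

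### S2.2 Proof of Theorem 2

**Step 1: the confidence set.** The Wishart matrix $\tilde Z^\top\tilde Z$ has smallest eigenvalue at least $n/2$ with probability tending to one. Finite error variance and $d/\gamma=o(n)$ give $s^2=O_P(1)$. The usual least-squares variance formula shows that $\|\hat\theta-\theta\|$ and $|z_0^\top(\hat\theta-\theta)|$ are $O_P(\rho)$. Hence
$$\sup_{b\in\mathcal B}\big(\|b-\theta\|+|z_0^\top(b-\theta)|\big)=O_P(\rho/\sqrt\gamma)=o_P(\omega). \tag{S6}$$

**Step 2: the pilot and the count.** Apply (S4) to the pilot sample. Its residual distribution function is at uniform distance $\eta=O_P(\sqrt{d/n_0})$ from $F$. The shortest pilot interval has $F$-content at least $P-2\eta$, and by (S3) its length is at most $\ell_P+C\eta$. By (S2), its endpoints are within $C\sqrt\eta$ of $q_L$ and $q_U$. Therefore
$$\hat u-u_0=o_P(1/\log n). \tag{S7}$$

The uniform quantile process converges to a Brownian bridge, which has continuous paths. The rank window shrinks to $u_0\in(0,1-P)$. So, for fixed $x$, the probability in (4) evaluated at $\lfloor mP+x\sqrt{mP(1-P)}\rfloor$ tends in probability to $\Phi(x)$. That probability is nondecreasing in $k$, and hence
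$$k/m=P+z_{1-\alpha+3\gamma}\sqrt{P(1-P)/m}+o_P(n^{-1/2}). \tag{S8}$$

**Step 3: a feasible pair.** Let $T_L$ and $T_U$ be the intervals of radius $3\omega$ about $q_L$ and $q_U$. They are disjoint for large $n$. Define
$$\Gamma=G_0(q_U)-G_0(q_L),\qquad R=\sup_{T_L}|G_0-G_0(q_L)|+\sup_{T_U}|G_0-G_0(q_U)|,$$
$$D=\frac1{2\omega}\sup_{b\in\mathcal B}\int_{T_L\cup T_U}|G_{b-\theta}-G_0|.$$
By Donsker's theorem, $\sqrt m\,\Gamma\Rightarrow N\{0,P(1-P)\}$ and $R=o_P(n^{-1/2})$.

Apply Lemma S1 with $w=6\omega$ and $r$ a large multiple of $\rho/\sqrt\gamma$, as permitted by (S6). Since $\rho^2/\sqrt\omega=\omega^2$ and $\rho^3/\omega\le\omega^2$, we obtain
$$D/\gamma=o_P(n^{-1/2})+O_P(\gamma^{-3/2}\omega^2). \tag{S9}$$

Consider $a=\theta^\top z_0+q_L$ and $\ell=\ell_P+t$, with $|t|\le\omega$. For $b\in\mathcal B$, put $\delta=b-\theta$. After shifting by $x\in[-\omega,\omega]$ and subtracting $b^\top z_0$, the interval has endpoints
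$$y_L=q_L+x-\delta^\top z_0,\qquad y_U=q_U+x+t-\delta^\top z_0.$$
By (S6), with probability tending to one, $y_L\in T_L$ and $y_U\in T_U$ for all such $b$, $x$ and $t$. By (S3) and (S4), the fraction of residuals in $[y_L,y_U]$ is then at least
$$P+\lambda t+\Gamma-C\omega^2-R-|G_\delta-G_0|(y_L)-|G_\delta-G_0|(y_U).$$

For each $b$, the sum of the last two absolute values has average at most $D$ over $x$. It therefore exceeds $D/\gamma$ for at most a fraction $\gamma$ of the shifts. With the same constant $C$, choose $t$ by
$$\lambda t=(k+1)/m-P-\Gamma+C\omega^2+R+D/\gamma.$$
By (S8) and (S9), $t=o_P(\omega)$, so $|t|\le\omega$ with probability tending to one.

For every $b\in\mathcal B$, at least a fraction $1-\gamma$ of the shifted intervals now contain $k+1$ residuals. By (S4), the rank $j$ of the first residual in the interval satisfies $j/m=u_0+O_P(\omega)$, uniformly in $b$ and $x$. By (S7), it belongs to $\mathcal R_k$. Thus $(a,\ell)$ is feasible with probability tending to one, and
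$$\lambda(\hat\ell-\ell_P)\le k/m-P-\Gamma+o_P(n^{-1/2})+O_P(\gamma^{-3/2}\omega^2). \tag{S10}$$

**Step 4: the rate and the limit.** Put $g=n^{1/4}\omega=(d/n^{3/8})^{2/5}$. If $\gamma=\alpha/4$, the last term of (S10) is $O_P(\omega^2)$. Otherwise $g\le\gamma<1$, so
$$\gamma^{-3/2}\omega^2\le g^{1/2}n^{-1/2}.$$
With (S8), this proves the stated rate.

Now suppose $d=o(n^{3/8})$. Then $g\to0$ and $\gamma\to0$, and the last term of (S10) is $o_P(n^{-1/2})$.

For the reverse inequality, (S1) shows that $\theta\in\mathcal B$ with probability tending to one. On that event, $\hat\ell\ge e_{(j+k)}(\theta)-e_{(j)}(\theta)$ for some $j\in\mathcal R_k$. By Donsker's theorem, these intervals of true errors have content $k/m-\Gamma+o_P(n^{-1/2})$, uniformly over $j\in\mathcal R_k$. Then (S2) gives
$$\lambda(\hat\ell-\ell_P)\ge k/m-P-\Gamma-o_P(n^{-1/2}).$$
Combining this with (S8), (S10) and $m/n\to1$ proves (3). $\square$

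## S3 Perturbations Concealed by Unknown Slopes

The lower bound uses the second-moment method for mixtures (see Ingster and Suslina, 2003). The perturbations oscillate rapidly, as in deconvolution (Fan, 1991). Periodic structure hidden along an unknown direction also underlies the construction of Bruna, Regev, Song and Tang (2021), although our argument needs no computational assumption.

Subtracting $\theta_0^\top Z_i$ from the responses, we may take $\theta_0=0$. Let $\mathbb P_g$ be the law of the data when $\theta\sim\pi$ and the errors have density $g$. Put
$$h=\frac{r_0}{2\sqrt{\log d}},\qquad \hat\psi(v)=\int e^{\mathrm ivy}\psi(y)\,dy,\qquad c_0=\tfrac12\min_{|y-q_U|\le3}f(y).$$

**Lemma S2.** *Assume (A), (B) and $d\to\infty$. Let $\psi=\psi_n$ be supported in $[q_U-1,q_U+1]$ and satisfy*
$$\int\psi=0,\qquad\|\psi\|_\infty\to0,\qquad\|\psi\|_2^2\le\frac{c_0^2d}{8n},\qquad\int_{|v|<1/h}|\hat\psi(v)|^2dv=o(1/n).$$
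*Then the total variation distance between $\mathbb P_f$ and $\mathbb P_{f+\psi}$ tends to zero.*

*Proof.* **Step 1: truncating and labeling.** For a slope $\nu$, replace the regression value $\nu^\top Z$ by
$$u_\nu=\nu^\top Z\,\mathbf 1\{|\nu^\top Z|\le1\}.$$
This changes each mixture by at most $2n\exp\{-1/(2r_0^2)\}=o(1)$ in total variation.

Let $W=[q_U-2,q_U+2]$. Split the perturbed conditional density of $Y$ as
$$\big\{f(y-u_\nu)-c_0\mathbf 1_W(y)\big\}+\big\{c_0\mathbf 1_W(y)+\psi(y-u_\nu)\big\}.$$
For large $n$ both parts are nonnegative. The second is supported on $W$ and has mass $4c_0$, whatever $Z$ and $\nu$ are.

Label each observation 0 or 1 according to whether the first or second part generated it. Do the same in the unperturbed model, with $\psi=0$. Revealing the labels can only increase total variation.

Take as reference measure the labeled model with $\nu=0$ and $\psi=0$. All expectations below are under this measure. Define
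$$\Lambda_\nu=\prod_{\text{label }0}\frac{f(Y_i-u_{\nu,i})-c_0\mathbf 1_W(Y_i)}{f(Y_i)-c_0\mathbf 1_W(Y_i)},\qquad M_\nu=\prod_{\text{label }1}\Big\{1+\frac{\psi(Y_i-u_{\nu,i})}{c_0}\Big\}.$$
The two labeled mixtures have densities $\bar\Lambda=\int\Lambda_\nu\,d\pi$ and $\int\Lambda_\nu M_\nu\,d\pi$. It suffices to prove $E|S|\to0$, where
$$S=\int\Lambda_\nu(M_\nu-1)\,d\pi.$$
Since $f-c_0\mathbf 1_W\ge f/2$, condition (B) gives
$$E\Lambda_\nu^2\le(1+2C_fr_0^2)^n\le e^{d/32}. \tag{S11}$$

**Step 2: overlap of two slopes.** Let $\mathcal G$ be generated by the labels and the observations labeled 0. Each $\Lambda_\nu$ is $\mathcal G$-measurable. Given $\mathcal G$, the observations labeled 1 are i.i.d., with $Z$ standard normal and $Y$ independently uniform on $W$. Thus $E(M_\nu\mid\mathcal G)=1$, and
$$E\{(M_\nu-1)(M_{\nu'}-1)\mid\mathcal G\}\le e^{n|K(\nu,\nu')|}-1,$$
where
$$K(\nu,\nu')=\frac1{4c_0^2}\,E\int\psi(y-u_\nu)\psi(y-u_{\nu'})\,dy.$$
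By Cauchy–Schwarz, $n|K|\le d/32$ for every pair.

Removing the truncation changes $K$ by $o(1/n)$, uniformly in the pair. By Plancherel's theorem, the untruncated expectation is
$$E\int\psi(y-\nu^\top Z)\psi(y-\nu'^\top Z)\,dy=\frac1{2\pi}\int|\hat\psi(v)|^2e^{-v^2\|\nu-\nu'\|^2/2}\,dv.$$
If $\|\nu-\nu'\|\ge r_0$, this is at most $o(1/n)+d^{-2}\|\psi\|_2^2=o(1/n)$. So $n|K|\to0$ uniformly over these pairs.

The remaining pairs satisfy $\nu^\top\nu'>r_0^2/2$. For a uniform unit vector $X$ in $\mathbb R^p$, one has $\Pr(X_1\ge t)\le e^{-pt^2/2}$ (Ball, 1997, Lemma 2.2). These pairs therefore have $\pi\otimes\pi$ measure at most $e^{-(d-1)/8}$.

**Step 3: conclusion.** Since $E(|S|\mid\mathcal G)\le2\bar\Lambda$, the event $\{\bar\Lambda<e^{-d/32}\}$ contributes at most $2e^{-d/32}$ to $E|S|$. By Step 2,
$$E(S^2\mid\mathcal G)\le o(1)\,\bar\Lambda^2+e^{d/32}\iint_{\|\nu-\nu'\|<r_0}\Lambda_\nu\Lambda_{\nu'}\,d\pi\,d\pi,$$
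where the $o(1)$ is nonrandom. Cauchy–Schwarz, $E\bar\Lambda=1$ and (S11) now give
$$\big\{E(|S|;\,\bar\Lambda\ge e^{-d/32})\big\}^2\le E\big(S^2/\bar\Lambda;\,\bar\Lambda\ge e^{-d/32}\big)\le o(1)+e^{3d/32-(d-1)/8}\to0.\qquad\square$$

## S4 Lower Bounds

**Proof of Theorem 3.** Take $\theta_0=0$, so that $\theta^\top z_0=0$ on the support of $\pi$. Fix a smooth function $\chi$ with values in $[0,1]$ and support in $[q_U-1,q_U+1]$. Choose it equal to one near $q_U$ and zero near $q_L$.

Let $\kappa$ be the characteristic function of a smooth symmetric density supported in $[-1,1]$. Then $\kappa$ is a real Schwartz function with $|\kappa|\le1$, and $\kappa(x)\ge\cos1>1/2$ for $|x|\le1$.

*Part (b).* Put $A=c_2h\rho/\sqrt w$ for a small constant $c_2>0$. Then $A\to0$, and $A$ is a constant multiple of $d/(n\sqrt{w\log d})$. Call an interval $J$ *short* if $|J|\le\ell_P+A/(8\lambda)$. By (S2), a short interval satisfies
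$$F(J)\le P+A/8-c_1\min\{1,\Delta(J)^2\}. \tag{S12}$$

By passing to subsequences, we may assume that $y_n$ either stays away from $q_U$ or converges to it. In the first case, for large $n$, a short interval with $|U-y_n|\le w$ has $F$-content below $P$. By validity, this has probability at most $\alpha$.

Suppose then that $y_n\to q_U$. For each phase $\varphi\in\{0,2\pi/3,4\pi/3\}$, define
$$\Psi_\varphi(y)=A\cos\Big\{\frac{2(y-y_n)}h+\varphi\Big\}\,\kappa\Big(\frac{y-y_n}w\Big)\chi(y),\qquad F^\varphi=F-\Psi_\varphi.$$

We check Lemma S2 for $\psi=-\Psi_\varphi'$. It has the required support and integral zero. Since $h\le w$ for large $n$,
$$\|\psi\|_\infty\le CA/h\le C\sqrt\rho\to0,\qquad\|\psi\|_2^2\le CA^2w/h^2=Cc_2^2\,d/n.$$
The second bound is small enough for a suitable $c_2$.

Without the factor $\chi$, the Fourier transform of $\Psi_\varphi$ is supported in $1/h\le|v|\le3/h$. Inserting $\chi$ changes the derivative by $O(1/n)$ in $L^2$. This holds because $\chi=1$ within a fixed distance of $y_n$, the function $\kappa$ is Schwartz, and $w\le n^{-\epsilon/4}$. The low-frequency condition follows from Plancherel's theorem.

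Each $F^\varphi$ thus has a positive continuous density for large $n$, and its mixture is within $o(1)$ of $\mathbb P_f$ in total variation. Validity under $F^\varphi$ implies
$$\Pr{}^*\{F^\varphi(I)<P\}\le\alpha+o(1). \tag{S13}$$

Now let $J=[L,U]$ be short. Its perturbed content is $F^\varphi(J)=F(J)-\Psi_\varphi(U)+\Psi_\varphi(L)$. There are two cases.

1. If $c_1\min\{1,\Delta(J)^2\}\ge3A$, then (S12) and $|\Psi_\varphi|\le A$ give $F^\varphi(J)<P$ for every phase.
2. Otherwise $\Delta(J)<\sqrt{3A/c_1}$, so $\Psi_\varphi(L)=0$ for large $n$. One of the three cosines at $U$ is at least $1/2$. If $|U-y_n|\le w$, that phase has $\Psi_\varphi(U)\ge A/4$, and hence $F^\varphi(J)\le P-A/8$.

So every short interval with $|U-y_n|\le w$ fails under at least one $F^\varphi$. Summing (S13) over the three phases proves (b).

*Part (a).* Take $y_n=q_U$ and choose $w$ so that $c_1w^2=3A$. This gives
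$$w\asymp(d/n)^{2/5}(\log d)^{-1/5},\qquad A\asymp(d/n)^{4/5}(\log d)^{-2/5},$$
and $w$ lies in the permitted range for large $n$. In the second case above, $|U-q_U|\le w$ now holds automatically. Hence
$$\Pr{}^*\{|I|\le\ell_P+A/(8\lambda)\}\le3\alpha+o(1).$$

For the root-$n$ term, use the single perturbation $F-A'\chi$ with $A'=c_3/\sqrt n$. Its chi-square divergence from $F$ is $O(c_3^2/n)$. For small $c_3$, the two sample laws are therefore within $\alpha$ in total variation. The same two cases show that, for large $n$, every interval of length at most $\ell_P+A'/(8\lambda)$ has perturbed content below $P$. So
$$\Pr{}^*\{|I|\le\ell_P+A'/(8\lambda)\}\le2\alpha.$$
Using the larger of $A$ and $A'$ proves (a).

Finally, for an equivariant interval, the law of $I-\theta^\top z_0$ does not depend on $\theta$. $\square$

**Proof of Proposition 1.** The case $z_0=0$ follows directly from (2), so let $z_0\ne0$. By (B), the squared Hellinger distance between $f$ and $f(\cdot-u)$ is at most $\max(C_f,2)\,u^2$ for every $u$. Put $\theta'=\theta+cz_0/(\|z_0\|\sqrt n)$. For small $c$, the sample laws at $\theta$ and $\theta'$ are within $\alpha$ in total variation.

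Under $\theta$, with probability at least $1-3\alpha$, the interval $I$ therefore contains the quantile intervals for both $\theta$ and $\theta'$. Each has length at least $\ell_P$, and they differ by a shift of $c\|z_0\|/\sqrt n$. $\square$
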